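# Limits of the SLC algorithm for structural estimation when a variance is near zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sequential Linearly Constrained (SLC) algorithm of Fukasawa (2026) converges almost quadratically in large samples and matches the Nested Fixed Point (NFXP) estimator after one iteration. We ask how much of this survives when a parameter $\sigma$ is the standard deviation of a symmetric random coefficient and the true variance is $O(N^{-1/2})$. We consider smooth models of fixed dimension that have a convex objective function and are regular in the variance. Starting values are random and as accurate as the estimator.

On an event whose probability tends to $1/2$ when one variance is zero, SLC does not converge to the estimator. Take one such variance and a bound $|\sigma|\le R$. On this event, the smallest error that step sizes in $[0,1]$ can attain in $k$ iterations has exact order $\min\{N^{-1/2},R^2/k\}$, provided the iterates stay local and $\sigma$ is not frozen at zero. Without the bound, and with probability bounded away from zero, the spectral acceleration of SLC turns into Euclid's algorithm. It then converges to a point that violates the equilibrium constraint, with $|\sigma_k|=\exp\{-(\pi^2/18+o_p(1))\,k/\log k\}$. Linearizing in the variance under a nonnegativity constraint restores the original rate.

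**Keywords:** SLC algorithm; Random coefficients; Lower bounds; Spectral algorithm; Continued fractions

## 1 Introduction

Many structural estimators solve

$$\min_{\theta,Y}\ Q(\theta,Y)\qquad\text{s.t.}\qquad G(Y;\theta)=0,$$

where $\theta$ collects the parameters and $Y$ the equilibrium variables. The SLC algorithm of Fukasawa (2026) repeatedly minimizes $Q$ subject to a linearization of $G$. That paper establishes three results:

- Local convergence is nearly quadratic in large samples.
- One iteration from a good starting value is asymptotically equivalent to NFXP.
- A line search gives global convergence under uniqueness and boundedness conditions.

It also recommends a spectral step size when the plain iteration is slow.

One of its two applications estimates standard deviations of random coefficients. A standard deviation $\sigma$ enters a symmetric model only through $\sigma^2$, so its column in the Jacobian of $G$ vanishes at $\sigma=0$. The estimate equals zero with positive probability whenever the true variance is comparable to its standard error. This is harmless for the optimization problem, since the NFXP objective typically still has a positive definite Hessian there. It is therefore natural to hope that the guarantees for SLC extend to this case, perhaps after damping or acceleration.

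We show that they do not, and we find exactly what damping can recover. Let $\bar v$ be the estimate of the variance that results when negative values are allowed. Table 1 describes the event $\bar v<0$.

**Table 1. Behavior of the algorithms when $\bar v<0$**

| Algorithm | Behavior | Proposition |
|---|---|---|
| SLC | Converges to the estimator from no starting value | 1, 2 |
| Best step sizes, no bound on $\sigma$ | Error stays of order at least $N^{-1/2}$ | 3 |
| Best step sizes, $\lvert\sigma\rvert\le R$ | Error of exact order $\min\{N^{-1/2},R^2/k\}$ | 3 |
| SLC-Spectral, no bound on $\sigma$ | With positive probability, converges to an infeasible point | 4 |
| SLC in the variance, with $v\ge0$ | Nearly quadratic local convergence | 5 |

*Notes.* The table is for one variance, under Assumptions 1 and 2 and the convention at $\sigma=0$ in Section 3.1. Rows 2 and 3 concern step sizes in $[0,1]$ and runs that stay within $o(N^{-1/4})$ of the solution. Distances are measured in the variance, the other parameters and $Y$.

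The paper makes two main contributions.

The first is the lower bound in rows 2 and 3. It allows the step sizes to be chosen with full knowledge of the solution, and it holds in every model of our class. Where the regular theory needs one iteration, the number of iterations must now grow faster than $\sqrt N$. A simple rule attains the bound, including the exact constant in the decay of the constraint residual.

The second is an analysis of the spectral step. Near $\sigma=0$ it reduces to $|\sigma_{k+1}|\approx\big||\sigma_k|-|\sigma_{k-1}|\big|$, which is Euclid's algorithm by repeated subtraction. We prove that the metric theory of continued fractions governs the actual nonlinear iteration on an event of positive probability. The resulting rate does not depend on the model.

These results do not contradict those of Fukasawa (2026), whose asymptotic theory assumes that $\widehat\theta$ is $\sqrt N$-consistent and asymptotically normal. They show that the theory cannot be extended to variances near zero.

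Section 2 discusses related work. Section 3 defines the algorithms and gives a finite-sample obstruction. Section 4 states the large-sample results, Section 5 gives examples, and Section 6 concludes. Appendix A discusses two of the restrictions, and Appendix B contains the proofs.

## 2 Literature

SLC extends the Efficient Pseudo-Likelihood (EPL) algorithm of Dearing and Blevins (2025) by linearizing in $\theta$ as well as in $Y$. EPL is invariant to reparameterizations of $\theta$, so the mechanism studied here comes from this additional linearization.

The statistical theory for a zero variance is well developed (Andrews, 1999; Rotnitzky et al., 2000). Ketz (2019) shows that the standard-deviation parameterization distorts inference in random-coefficient logit models and studies the variance parameterization. Our question concerns computation.

SLC is a form of sequential convex programming. Messerer et al. (2021) survey its local theory, including the fact that a strict minimizer can repel the iteration. The conjugacy between Newton's method for $x^2+1=0$ and angle doubling is classical; see Strang (1991). Propositions 1, 2 and 5 apply these ideas to the present setting.

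Powell (1970) and Wächter and Biegler (2000) give examples in which line searches along linearized constraints stall. We borrow from the latter the observation that such steps stay on one side of a parabola. With a bound on $\sigma$, our iterates zigzag as in the Frank–Wolfe method, whose slow convergence was established by Canon and Cullum (1968). We use the sum-of-squared-weights argument from that literature (Jaggi, 2013), as well as open-loop step sizes (Dunn and Harshbarger, 1978). Yudin and Gasnikov (2026) prove lower bounds for Gauss–Newton methods on specially constructed instances. Proposition 3 instead concerns the SLC direction in a given statistical model, and it is sharp jointly in the sample size and the iteration count.

The spectral step goes back to Barzilai and Borwein (1988) and Varadhan and Roland (2008). Aguirregabiria and Marcoux (2021) use spectral steps to estimate dynamic games. Such steps can fail to converge without safeguards (Burdakov et al., 2019). Continued fractions also appear in the analysis of interval-search methods (Pronzato et al., 2000). We know of no earlier link between the spectral step and Euclid's algorithm.

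## 3 SLC with standard deviation parameters

This section uses no statistical assumptions.

### 3.1 Problem setting

Write $\theta=(\sigma,\beta)$ with $\sigma\in\mathbb R^q$, and set

$$\eta=(\beta,Y),\qquad \gamma=(\sigma,\eta),\qquad v=(\sigma_1^2,\dots,\sigma_q^2),\qquad z=(v,\eta).$$

Standard deviations that are far from zero can be included in $\beta$. For a fixed $R\in(0,\infty]$, the estimation problem is

$$\min_\gamma\ Q(\eta)\qquad\text{s.t.}\qquad G(\gamma)\equiv\bar G(z)=0,\qquad |\sigma_j|\le R\ \text{ for all } j. \tag{1}$$

A smooth function that is even in each $\sigma_j$ can be written in this form, with $\bar G$ smooth also for slightly negative $v$ (Whitney, 1943).

Let $\widehat\gamma$ denote a solution and $\widehat z$ the corresponding value of $z$. Near a solution at which $\nabla_YG$ is nonsingular, $Q_{NFXP}(\theta)$ denotes the objective after $Y$ has been eliminated. Norms are Euclidean.

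The SLC subproblem at $\gamma$ is

$$\gamma^+=\arg\min_{\gamma'}\big\{Q(\eta'):\ G(\gamma)+\nabla G(\gamma)(\gamma'-\gamma)=0,\ \ |\sigma'_j|\le R\ \text{ for all } j\big\}. \tag{2}$$

**Algorithm 1.** Given $\gamma_0$, set $d_k=\gamma_k^+-\gamma_k$ and $\gamma_{k+1}=\gamma_k+\alpha_kd_k$, using one of the following rules.

- *SLC:* $\alpha_k=1$.
- *Damped SLC:* any $\alpha_k\in[0,1]$.
- *SLC-Spectral:* $\alpha_0=1$, and $\alpha_k=\|\gamma_k-\gamma_{k-1}\|/\|d_k-d_{k-1}\|$ for $k\ge1$.

The third rule is Algorithm S1 of Fukasawa (2026). The second includes the line search in his Algorithm S2 when the spectral coefficient is one.

**Convention at zero.** If $\sigma_j=0$ exactly, then (2) does not determine $\sigma_j^+$. When $R=\infty$, we say that the algorithm breaks down. When $R<\infty$, we set $\sigma_j^+=R$. In the setting of Proposition 3, this is a one-sided limit of the solution of (2). Appendix A.1 discusses the alternative of freezing $\sigma_j$ at zero.

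### 3.2 A finite-sample obstruction

The linear constraint in (2) can be written as

$$\bar G(z)+\nabla\bar G(z)\big((u,\eta')-z\big)=0,\qquad u_j=2\sigma_j\sigma_j'-\sigma_j^2. \tag{3}$$

The subproblem therefore chooses a linearized variance $u$, which can be negative. It then sets

$$\sigma_j^+=\frac12\Big(\sigma_j+\frac{u_j}{\sigma_j}\Big). \tag{4}$$

This is one Newton step for the square root of $u_j$.

**Proposition 1.** *Suppose that $Q$ and $\bar G$ are $C^2$ near a solution $\widehat z$ and that $\nabla_Y\bar G(\widehat z)$ is nonsingular. Suppose also that $\widehat\sigma_j=0$ and $\partial^2Q_{NFXP}(\widehat\theta)/\partial\sigma_j^2>0$ for some $j$. Then some neighborhood of $\widehat z$ never contains two consecutive SLC iterates $z_k,z_{k+1}$. In particular, SLC converges to $\widehat z$ from no starting value.*

This proposition applies to each sample separately. It requires neither convexity nor a fixed dimension of $Y$.

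## 4 Structural estimation with a variance near zero

Let $z^*=(0,\eta^*)$. The objective $Q$ now depends on a sample of size $N$.

**Assumption 1.**

(a) The dimensions are fixed. The function $\bar G$ is nonrandom and $C^3$ near $z^*$, with $\bar G(z^*)=0$ and $\nabla_Y\bar G(z^*)$ nonsingular.

(b) $Q$ is convex. Near $\eta^*$ it converges in probability, in the $C^3$ norm, to a nonrandom function $Q^*$. Moreover, $\nabla Q(\eta^*)=O_p(N^{-1/2})$.

(c) We have $\dot\eta^\top\nabla^2Q^*(\eta^*)\dot\eta>0$ for every nonzero $(\dot v,\dot\eta)$ in the null space of $\nabla\bar G(z^*)$.

(d) $\widehat z\to_pz^*$.

(e) Let $\bar z=(\bar v,\bar\eta)$ minimize $Q$ near $z^*$ subject to $\bar G=0$, with no sign restriction on $v$. Then $\sqrt N\bar v\to_d\xi\sim\mathcal N(\tau,\Omega)$, where $\Omega$ is positive definite.

These conditions say that the model is regular when it is parameterized by the variance. For correctly specified MLE or GMM, part (e) corresponds to true variances $\tau/\sqrt N$. The estimator of $\sigma$ then converges at rate $N^{-1/4}$.

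We give the algorithm a feasible random starting value with the same rates as the estimator.

**Assumption 2.** The vector $\beta$ has at least one component. The starting value is

$$\sigma_0=N^{-1/4}U,\qquad \beta_0=\check\beta+N^{-1/2}W,$$

where $\check\beta=\beta^*+O_p(N^{-1/2})$ is a function of the data and $(U,W)$ is standard normal and independent of the data. The value $Y_0$ is the solution of the constraint near $Y^*$.

### 4.1 Probability of convergence

**Proposition 2.** *Under Assumptions 1 and 2, SLC has the following properties.*

*(1) As $N\to\infty$,*
$$\Pr\Big(\lim_{k\to\infty}z_k=\widehat z\Big)\to\Pr(\xi_j>0\text{ for all }j).$$

*(2) For each fixed $k\ge1$, we have $\eta_k=\bar\eta+O_p(N^{-1})$ and $N^{1/4}\sigma_k\to_dX_k$, where*
$$X_0=U,\qquad X_{j,k+1}=\tfrac12\big(X_{j,k}+\xi_j/X_{j,k}\big).$$

*(3) If $\xi_j<0$, then $X_{j,k}=|\xi_j|^{1/2}\cot(2^k\vartheta_j)$, where $\cot\vartheta_j=U_j/|\xi_j|^{1/2}$. Conditionally on $\xi$, the ratio $X_{j,k}/|\xi_j|^{1/2}$ converges to the standard Cauchy law as $k\to\infty$.*

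When $\tau=0$ and $\Omega$ is diagonal, the limiting probability of convergence is $2^{-q}$.

### 4.2 The best possible step sizes

Let $q=1$ and $G_v=\nabla_v\bar G(\widehat z)$. Fix any sequence $r_N$ with $N^{1/2}r_N\to\infty$ and $N^{1/4}r_N\to0$. A run is *local up to $k$* if $\|z_j-\widehat z\|\le r_N$ for all $j\le k$. It is *local* if this holds for all $k$.

**Proposition 3.** *Let $q=1$ and let Assumptions 1 and 2 hold. For each $\epsilon>0$ there are constants $c,C>0$ such that, for all large $N$, the following statements hold on $\{\bar v<0\}$ outside an event of probability at most $\epsilon$.*

*(1) (Lower bound) For every $k\ge1$, every run of damped SLC that is local up to $k$ satisfies*
$$\|z_k-\widehat z\|\ \ge\ c\,\min\{N^{-1/2},R^2/k\}.$$
*When $R=\infty$, the right side is $cN^{-1/2}$.*

*(2) (Attainment) If $R<\infty$, the rule $\alpha_k=2/(k+1+2R/|\sigma_0|)$ gives a local run with*
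$$\|z_k-\widehat z\|\ \le\ C\,\min\{N^{-1/2},R^2/k\}\qquad\text{for all }k\ge1.$$

*(3) (Exact constant) If $R<\infty$, every local run of damped SLC that converges to $\widehat z$ satisfies*
$$\liminf_{k\to\infty}\ k\,\|G(\gamma_k)\|\ \ge\ 4R^2\|G_v\|.$$
*For the rule in (2), $k\,G(\gamma_k)\to4R^2G_v$.*

Suppose that $R<\infty$ and that we want an error $o_p(N^{-1/2})$ on $\{\bar v<0\}$ after $k_N$ iterations. A local run can achieve this if and only if $k_N/\sqrt N\to\infty$. When $R=\infty$, no number of iterations suffices.

The reason is a conflict between two kinds of steps. When the bound on $\sigma^+$ is slack, the step pulls $\eta$ toward $\bar\eta$, which is the wrong target. When the bound binds, the target can be right, but the step adds about $\alpha_k^2R^2G_v$ to the constraint residual.

### 4.3 The spectral algorithm

**Proposition 4.** *Let $q=1$ and $R=\infty$, and let Assumptions 1 and 2 hold. Consider SLC-Spectral and the event*
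$$\mathcal A_N=\big\{\bar v<0,\ \ 0.6\le|\sigma_0|/|\bar v|^{1/2}\le0.8\big\}.$$

*(1) (False convergence) On $\mathcal A_N$, outside an event of probability $o(1)$, the algorithm either breaks down or satisfies*
$$\sigma_k\to0,\qquad\|\gamma_{k+1}-\gamma_k\|\to0,\qquad\liminf_{k\to\infty}\|G(\gamma_k)\|\ge\tfrac12|\bar v|\,\|G_v\|>0.$$

*(2) (Exact rate) There are events $\mathcal E_N\subset\mathcal A_N$ with $\liminf_N\Pr(\mathcal E_N)>0$ on which the algorithm never breaks down and $\gamma_k$ converges to an infeasible point. For each fixed large $N$, conditionally on $\mathcal E_N$,*
$$-\frac{\log k}{k}\,\log|\sigma_k|\ \to_p\ \frac{\pi^2}{18}\qquad(k\to\infty).$$

A stopping rule based on the change in the iterates reports success in these runs. Checking $\|G(\gamma_k)\|$ reveals the failure.

The constant has a simple origin. A partial quotient $\ell$ in Euclid's algorithm takes about $3\ell/2$ spectral iterations. The first $n$ quotients sum to about $n\log n/\log2$, and they reduce $\log|\sigma|$ by about $n\pi^2/(12\log2)$.

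### 4.4 Linearizing in the variance

Define *variance SLC* by taking $z_{k+1}=(u,\eta')$ to minimize $Q(\eta')$ subject to $0\le u_j\le R^2$ for all $j$ and

$$\bar G(z_k)+\nabla\bar G(z_k)\big((u,\eta')-z_k\big)=0.$$

This is the inequality-constrained algorithm of Fukasawa (2026), applied to $v$.

**Proposition 5.** *Let Assumption 1 hold, with any $q$. For each $\epsilon>0$ there are a constant $C$ and a neighborhood of $z^*$ such that, for large $N$ and with probability at least $1-\epsilon$, variance SLC satisfies*
$$\|z_{k+1}-\widehat z\|\le C\big(N^{-1/2}\|z_k-\widehat z\|+\|z_k-\widehat z\|^2\big)$$
*whenever $z_k$ lies in that neighborhood.*

## 5 Examples

**Example 1 (Random effects).** Let $w_{it}=\sigma\varepsilon_i+\sqrt\beta\,\varepsilon_{it}$ for $t=1,2$, with independent standard normal shocks and $\beta^*>0$. Let $Y$ contain the variance and the covariance of the two outcomes, and let $\check Y$ contain the corresponding sample second moments. Set

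$$Q=\|Y-\check Y\|^2,\qquad\bar G=Y-(v+\beta,\ v).$$

Assumption 1 holds when the true variance is $\tau/\sqrt N$, and $\bar v=N^{-1}\sum_iw_{i1}w_{i2}$.

Here $\bar G$ is affine and $Q$ is quadratic, so the remainders in (7) and (8) below vanish identically. Proposition 3 therefore holds in this example without the restriction to local runs.

**Example 2 (Random-coefficient logit).** Let $\Lambda$ be the logistic function. A covariate $x$ takes the values $1$ and $2$, and its coefficient equals $\beta+\sigma$ or $\beta-\sigma$ with equal probability. The constraint is

$$Y_x=\tfrac12\Lambda\big((\beta+\sigma)x\big)+\tfrac12\Lambda\big((\beta-\sigma)x\big),$$

and $Q$ is the negative average log-likelihood, which is convex in $Y$.

The right side is analytic in $v$ near zero. At $v=0$, the ratio of its derivatives in $v$ and $\beta$ is $\frac x2\{1-2\Lambda(\beta x)\}$. This ratio differs between $x=1$ and $x=2$ when $\beta\ne0$. Hence the local conditions in Assumption 1 hold for $\beta^*\ne0$, and the results apply to a consistent MLE.

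## 6 Conclusions

The fast convergence of SLC depends on how a small variance is parameterized. With a standard deviation, it fails with a probability that does not vanish as the sample grows. Local damping then gives at best a $1/k$ rate, and the spectral step can converge to the wrong point. Working with a nonnegative variance removes the problem.

In the dynamic demand experiment of Fukasawa (2026), plain SLC misses its baseline tolerance on 10% of the data sets. The estimates of one standard deviation there have mean 0.175 and standard deviation 0.119. These figures motivated our question, but we have not shown that our mechanism explains them. That design has a sample-dependent constraint and finitely many simulation draws, so Propositions 2–4 do not cover it.

Two questions remain open. One is the extension to a growing dimension of $Y$. The other is whether SLC-Spectral fails on almost all of $\{\bar v<0\}$.

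## Appendix A. Further discussions

### A.1 Freezing a standard deviation at zero

Proposition 3 depends on the convention in Section 3.1. An algorithm could land exactly on $\sigma=0$ and then resolve the indeterminacy in (2) by setting $\sigma^+=0$. This is an active-set method for the constraint $v\ge0$. On $\{\bar v<0\}$, its later steps coincide locally with those of variance SLC.

The lower bound covers every local damped run along which the subproblem has a unique solution. Such uniqueness is also assumed in the global convergence result of Fukasawa (2026, Assumption S1).

### A.2 Approximate symmetry

Simulation draws may make $G$ only approximately even. The instability of plain SLC survives a small asymmetry.

Fix a sample as in Proposition 1, with $C^3$ functions, slack bounds and a positive definite NFXP Hessian. Replace $G$ by $G+\delta\Psi$, where $\Psi$ is smooth. The local solution moves by $O(\delta)$. At the new solution, let $A$ and $\widetilde A$ be the Hessians in $\theta$ of the NFXP objective and the SLC subproblem. Assume that $\widetilde A$ is positive definite.

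The two objectives have the same gradient at every feasible linearization point. Differentiating this identity shows that the derivative of the SLC map on the tangent space is $I-\widetilde A^{-1}A$. The derivative of the equilibrium with respect to $\sigma_j$ is $O(\delta)$, so $\widetilde A_{jj}=O(\delta^2)$. By the Rayleigh quotient, the SLC map has an eigenvalue at most

$$1-A_{jj}/\widetilde A_{jj}\le1-c/\delta^2.$$

The solution is therefore unstable for small $\delta\ne0$.

## Appendix B. Proof

### B.1 Proof of Proposition 1

Define

$$J(z,\eta')=-\nabla_YQ(\eta')\big(\nabla_Y\bar G(z)\big)^{-1}\nabla_{v_j}\bar G(z).$$

Since $\widehat\sigma_j=0$, we have $J(\widehat z,\widehat\eta)=\frac12\partial^2Q_{NFXP}(\widehat\theta)/\partial\sigma_j^2>0$. Choose a neighborhood of $\widehat z$ on which $v_j<R^2$ and $J>0$ for all pairs of its points.

Suppose that $z_k$ and $z_{k+1}$ both lie in this neighborhood. The convention at zero implies $\sigma_{j,k}\ne0$. Eliminate $Y'$ from (2). The derivative of the resulting objective with respect to $\sigma_j'$ at $\gamma_{k+1}$ is $2\sigma_{j,k}J(z_k,\eta_{k+1})\ne0$. This contradicts optimality, because the bound on $\sigma_j'$ is slack. ∎

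### B.2 The subproblem in large samples

Fix $\epsilon>0$. For large $N$, the following hold on an event of probability at least $1-\epsilon/2$:

- $Q$ is as close to $Q^*$ in $C^3$ as we need.
- $\sqrt N\|\nabla Q(\eta^*)\|$ and $\sqrt N\|\beta_0-\beta^*\|$ are bounded.
- $\sqrt N|\bar v_j|$ and $|U_j|$ are bounded above and away from zero.

We work on this event. Constants may depend on $\epsilon$ and the model, but not on $N$, $k$ or $R$. The threshold for $N$ may depend on $R$.

For given $(u,z)$, let $P(u;z)$ be the infimum of $Q(\eta')$ subject to the first equation in (3). Let $E(u;z)$ denote the minimizer.

**Lemma 1.**

*(a) Both $\bar z$ and $\widehat z$ equal $z^*+O(N^{-1/2})$. If all $\bar v_j>0$, then $\widehat z=\bar z$. If some $\bar v_j<0$, the hypotheses of Proposition 1 hold.*

*(b) On a fixed neighborhood of $(0,z^*)$, the minimizer $E$ is unique. The functions $E$ and $\nabla_uP$ are $C^2$ with bounded derivatives, $\nabla_{uu}P\succeq cI$, and*
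$$\|\nabla_uP\|+\|\nabla_z\nabla_uP\|+\|\nabla_zE\|\le C\big(N^{-1/2}+\|u\|+\|z-z^*\|\big). \tag{5}$$

*(c) For $z$ near $z^*$, the function $P(\cdot;z)$ is convex and has a unique minimizer $V(z)$. The map $H(z)=(V(z),E(V(z);z))$ is $C^2$ with bounded derivatives, and*
$$H(\bar z)=\bar z,\qquad\|\nabla H(z)\|\le C\big(N^{-1/2}+\|z-z^*\|\big). \tag{6}$$
*Moreover, $\widehat v$ minimizes $P(\cdot;\widehat z)$ over $u\ge0$, and $E(\widehat v;\widehat z)=\widehat\eta$.*

*Proof.* (a) Eliminate $Y$ by the implicit function theorem. By Assumption 1(b) and (c), the resulting objective in $(v,\beta)$ is strongly convex on a fixed neighborhood. Its gradient at $(0,\beta^*)$ is $O(N^{-1/2})$. This gives both rates, and it gives $\widehat z=\bar z$ when $\bar v>0$.

If some $\bar v_j<0$, the gradient at the constrained minimizer is nonzero. The first-order conditions then give an index $j'$ with $\widehat v_{j'}=0$ and a positive derivative in $v_{j'}$.

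(b) This is the zero-Jacobian calculation of Fukasawa (2026), with $u$ held fixed. The first-order conditions for $(\eta',\lambda)$ are

$$\nabla Q(\eta')+\lambda^\top\nabla_\eta\bar G(z)=0,\qquad\bar G(z)+\nabla\bar G(z)\big((u,\eta')-z\big)=0.$$

For $Q=Q^*$ and $(u,z)=(0,z^*)$, they are solved by $(\eta^*,0)$. Their Jacobian in $(\eta',\lambda)$ is nonsingular there, by Assumption 1(a) and (c). The implicit function theorem gives a $C^2$ solution with uniform bounds, and

$$\|\eta'-\eta^*\|+\|\lambda\|\le C\big(N^{-1/2}+\|u\|+\|z-z^*\|\big).$$

This solution is a strict local minimizer of a convex problem, so it is the unique global minimizer.

The derivatives of the two conditions with respect to $z$ are $O(\|\lambda\|)$ and $O(\|(u,\eta')-z\|)$. These bound $\nabla_zE$ and $\nabla_z\lambda$. Since $\nabla_uP=\lambda^\top\nabla_v\bar G(z)$, inequality (5) follows. Finally, $\nabla_{uu}P$ is a Schur complement of the positive definite reduced Hessian.

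(c) Partial minimization preserves convexity. Apply the implicit function theorem to $\nabla_uP(V;z)=0$ and use (5). The statements about $\bar z$ and $\widehat z$ hold because linearizing at a feasible point preserves the first-order conditions at that point. ∎

### B.3 Proof of Proposition 2

(1) If some $\bar v_j<0$, then Lemma 1(a) and Proposition 1 exclude convergence.

Suppose that all $\bar v_j>0$. Put

$$x_{j,k}=|\sigma_{j,k}|/\sqrt{\bar v_j},\qquad D_k=\max_j|x_{j,k}-1|+\sqrt N\|\eta_k-\bar\eta\|.$$

While $D_k$ is bounded, (6) gives $\|H(z_k)-\bar z\|\le CN^{-1}D_k$. If the $x_{j,k}$ are also bounded away from zero, the bound $R$ is slack, and (4) gives

$$x_{j,k+1}-1=\frac{(x_{j,k}-1)^2}{2x_{j,k}}+O(N^{-1/2}D_k).$$

Hence $D_1\le C$ and $x_{j,1}\ge3/4$. For $x\ge3/4$, we have $(x-1)^2/(2x)\le|x-1|/2$. By induction, $x_{j,k}\ge3/4$ and $D_{k+1}\le\frac23D_k$ for all $k\ge1$. Thus $z_k\to\bar z=\widehat z$. Assumption 1(e) completes the proof, since $\epsilon$ is arbitrary.

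(2) If $z_k-\bar z=O_p(N^{-1/2})$, then $H(z_k)=\bar z+O_p(N^{-1})$. Given $\xi$, each $X_{j,k}$ is a nonconstant rational function of $U_j$, so it is almost surely finite and nonzero. The claim follows by induction from (4) and the continuous mapping theorem.

(3) The formula follows from $\cot2\vartheta=\frac12(\cot\vartheta-1/\cot\vartheta)$. Given $\xi$, the angle $\vartheta_j$ has a density. By the Riemann–Lebesgue lemma, $2^k\vartheta_j$ modulo $\pi$ converges in law to a uniform angle. The cotangent of a uniform angle is standard Cauchy. ∎

### B.4 Proof of Proposition 3

Write $\nu=-\bar v$. Then $\nu$ has order $N^{-1/2}$, $r_N^2=o(\nu)$, and $\widehat z=(0,\widehat\eta)$.

Assumption 1(c) implies $\|G_v\|\ge c$. Let $e=\partial_uE(0;\widehat z)$. Differentiating (3) gives $\nabla_\eta\bar G(\widehat z)e=-G_v$, so $\|e\|\ge c$.

**One step.** Suppose that $\|z_k-\widehat z\|\le r_N$. By (6), $V(z_k)=-\nu+O(r_N^2)$. The bound on $\sigma'$ restricts $u$ to the interval with endpoints $\pm2R|\sigma_k|-\sigma_k^2$. Convexity of $P$ and (5) give

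$$u_k=\max\{V(z_k),\,-2R|\sigma_k|-\sigma_k^2\}\in[-2\nu,0],\qquad\eta_k^+=\widehat\eta+u_ke+O(r_N^2). \tag{7}$$

Let $s_k=\sigma_k^+-\sigma_k$. If $\sigma_k\ne0$, then $s_k=-(\sigma_k^2+|u_k|)/(2\sigma_k)$. Call step $k$ *free* if $u_k=V(z_k)$, and *binding* otherwise.

- At a free step, $s_k^2\ge|u_k|\ge\nu/2$.
- At a binding step, $|s_k|=R+|\sigma_k|$.

With $\widetilde z_k=(u_k,\eta_k^+)$, we have exactly

$$z_{k+1}=z_k+\alpha_k(\widetilde z_k-z_k)+(\alpha_k^2s_k^2,\,0).$$

Suppose that $z_{k+1}$ is also within $r_N$ of $\widehat z$. Taylor's theorem and (3) give

$$G(\gamma_{k+1})=(1-\alpha_k)G(\gamma_k)+\alpha_k^2s_k^2\,(G_v+\omega_k), \tag{8}$$

where

$$\|\omega_k\|\le C\Big(\|z_k-\widehat z\|+\frac{\|\widetilde z_k-z_k\|^2}{s_k^2}+(\sigma_{k+1}-\sigma_k)^2\Big)\le C\Big(r_N+\frac{r_N^2}{\nu}\Big).$$

Put $g_k=G_v^\top G(\gamma_k)/\|G_v\|^2$. For large $N$,

$$g_0=0,\qquad g_{k+1}\ge(1-\alpha_k)g_k+\tfrac12\alpha_k^2s_k^2. \tag{9}$$

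**The starting value.** Let $L$ be the distance from $\eta_0-\widehat\eta$ to the line $\mathbb Re$, and let $te$ be the nearest point on that line. Since $z_0$ and $\widehat z$ are both feasible,

$$G_vv_0+\nabla_\eta\bar G(\widehat z)(\eta_0-\widehat\eta)=O(N^{-1}).$$

Hence $|t-v_0|\le C(L+N^{-1})$, and therefore

$$\|\eta_0-\widehat\eta-v_0e\|\le C(L+N^{-1}).$$

The $\beta$-block of the vector on the left is $N^{-1/2}W$ plus a vector independent of $W$. Because $W$ has a bounded density, $L\ge cN^{-1/2}$ outside a further event of probability at most $\epsilon/2$. We exclude that event.

**Proof of (1).** Define

$$\Pi=\prod_{j<k}(1-\alpha_j),\qquad w_j=\alpha_j\prod_{j<i<k}(1-\alpha_i).$$

These numbers are nonnegative, and $\Pi+\sum_{j<k}w_j=1$. By (7),

$$\eta_k-\widehat\eta=\Pi(\eta_0-\widehat\eta)-\Big(\sum_{j<k}w_j|u_j|\Big)e+O(r_N^2). \tag{10}$$

Suppose that $\|z_k-\widehat z\|\le c_1N^{-1/2}$. Projecting (10) orthogonally to $e$ gives $\Pi\le Cc_1+o(1)$. Substituting this back into (10) gives

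$$\sum_{j<k}w_j|u_j|\le(Cc_1+o(1))N^{-1/2}.$$

For a small constant $c_1$ and large $N$, it follows that $\Pi\le1/4$ and that the free steps have total weight at most $1/4$. The binding steps therefore have total weight at least $1/2$.

This is impossible when $R=\infty$. When $R<\infty$, we use (9), the inequality $\alpha_j\ge w_j$, and Cauchy–Schwarz:

$$g_k\ge\frac{R^2}2\sum_{j\text{ binding}}\alpha_jw_j\ge\frac{R^2}2\sum_{j\text{ binding}}w_j^2\ge\frac{R^2}{8k}.$$

Since $g_k\le C\|z_k-\widehat z\|$, this proves (1).

**Proof of (2).** Put $n_k=k+2R/|\sigma_0|$, so that $\alpha_k=2/(n_k+1)$. We show by induction that $|\sigma_k|\le2R/n_k$ and $\|\eta_k-\widehat\eta\|\le CN^{-1/2}$. These bounds also make the run local.

If $\sigma_k\sigma_{k+1}\le0$, then $|\sigma_{k+1}|\le\alpha_kR=2R/n_{k+1}$. Otherwise, $s_k$ points toward zero and $|s_k|\ge|\sigma_k|/2$, so

$$|\sigma_{k+1}|\le(1-\alpha_k/2)|\sigma_k|\le2R/n_{k+1}.$$

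By Lemma 1, $\|\eta_k^+-\widehat\eta\|\le C|u_k|+\frac14\|z_k-\widehat z\|$. Hence

$$\|\eta_{k+1}-\widehat\eta\|\le\big(1-\tfrac34\alpha_k\big)\|\eta_k-\widehat\eta\|+C\alpha_k\big(|u_k|+\sigma_k^2\big). \tag{11}$$

Since $|u_k|+\sigma_k^2\le2\nu+\sigma_0^2=O(N^{-1/2})$, the induction closes.

We also have $|u_k|+\sigma_k^2\le4R|\sigma_k|\le8R^2/n_k$. For $T_k=n_k\|\eta_k-\widehat\eta\|$, inequality (11) gives

$$T_{k+1}\le\Big(1-\frac1{2n_k}\Big)T_k+\frac{CR^2}{n_k}.$$

As $T_0=O(RN^{-1/4})$, it follows that $T_k\le CR^2$ for all $k$. Together with $\sigma_k^2\le2R^2/n_k$, this proves (2).

**Proof of (3).** Fix $N$ and let $k\to\infty$. If $z_k\to\widehat z$, then all late steps are binding, $u_k\to0$, $|s_k|\to R$ and $\omega_k\to0$.

Some step has $\alpha_k>0$, because $\sigma_0\ne0$. By (9), $g_k>0$ from then on. Minimizing over $\alpha_k$ in (8) gives

$$g_{k+1}\ge g_k-(1+o(1))\frac{g_k^2}{4R^2}.$$

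Since $g_k\to0$, we obtain $1/g_{k+1}\le1/g_k+(1+o(1))/(4R^2)$. Thus $\liminf_k kg_k\ge4R^2$, and $\|G(\gamma_k)\|\ge\|G_v\|g_k$ gives the lower bound.

For the rule in (2), equation (8) becomes

$$n_{k+1}(n_{k+1}-1)G(\gamma_{k+1})=n_k(n_k-1)G(\gamma_k)+4R^2G_v+o(1).$$

Summing over $k$ gives $kG(\gamma_k)\to4R^2G_v$. ∎

### B.5 Proof of Proposition 4

#### B.5.1 Rescaling

Put $\nu=-\bar v$, $\sigma=\sqrt\nu\,x$ and $\eta=\bar\eta+\nu\zeta$. By (4), the SLC direction is

$$d=\big(-\sqrt\nu\,\kappa(x^2,\zeta)/x,\ \ \nu f(x^2,\zeta)\big).$$

By Lemma 1(c), on bounded sets,

$$\kappa(w,\zeta)=\tfrac12(1+w)+O(\nu),\qquad f(w,\zeta)=-\zeta+O(\nu), \tag{12}$$

where the remainders are $O(\nu)$ in the $C^2$ norm.

Use $(x,y,\zeta)=(x_{k-1},x_k,\zeta_{k-1})$ as the state, and let $M=\max(|x|,|y|)$. The last step was parallel to $d_{k-1}$, so

$$\zeta_k=\zeta+\chi,\qquad\chi=(y-x)p,\qquad p=-xf(x^2,\zeta)/\kappa(x^2,\zeta).$$

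Write $\kappa_k$ and $f_k$ for the values at $(x_k^2,\zeta_k)$. Then $\kappa_k-\kappa_{k-1}=(y-x)\kappa^\sharp$, where

$$\kappa^\sharp=\int_0^1\nabla\kappa\big(x^2+t(y^2-x^2),\,\zeta+t\chi\big)\,dt\ \begin{pmatrix}x+y\\p\end{pmatrix}.$$

Define $f^\sharp$ in the same way. The functions $p$, $\kappa^\sharp$ and $f^\sharp$ are $O(M)$ and have bounded gradients.

We have

$$-\frac{\kappa_k}{y}+\frac{\kappa_{k-1}}x=\frac{(y-x)(\kappa_k-y\kappa^\sharp)}{xy}.$$

The factor $|y-x|$ therefore cancels from the spectral step size, leaving

$$\alpha_k=\frac{|xy|(1+\psi)}{\kappa_k},\qquad1+\psi=\left[\frac{1+\nu\|p\|^2}{(1-y\kappa^\sharp/\kappa_k)^2+\nu x^2y^2\|f^\sharp\|^2/\kappa_k^2}\right]^{1/2}.$$

One iteration is thus the map

$$(x,y,\zeta)\mapsto\big(y,\ \ y-\operatorname{sgn}(y)\,|x|\,(1+\psi),\ \ \zeta+\chi\big). \tag{13}$$

On bounded sets with $xy\le1/3$, these formulas give

$$|\psi|+\|\chi\|\le KM^2,\qquad\|\nabla\psi\|+\|\nabla\chi\|\le KM, \tag{14}$$

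with $K$ independent of $N$. They also give

$$1+\psi=\frac{1+y^2}{1-xy}+O(\nu M^2), \tag{15}$$

where the remainder has gradient $O(\nu)$.

#### B.5.2 Proof of part (1)

Let $a=|x_{k-1}|$, $b=|x_k|$ and $M_k=\max(a,b)$. Up to an error $O(\nu M_k^3)$, equations (13) and (15) give

$$\operatorname{sgn}(x_k)\,x_{k+1}=\begin{cases}\dfrac{b-a}{1+ab}&\text{if }x_{k-1}x_k<0,\\[3mm]-\dfrac{a-b+2ab^2}{1-ab}&\text{if }x_{k-1}x_k>0.\end{cases} \tag{16}$$

In the second case $b<a$, because every step points toward zero. The magnitude in that case equals $a-b(1-a^2-2ab)/(1-ab)$. Consequently, whenever $M_k\le0.55$,

$$|x_{k+1}|\le M_k-0.09\min(a,b)+O(\nu M_k^3). \tag{17}$$

In the same region, $\alpha_k=(1+O(\nu))\,2ab/(1-x_{k-1}x_k)<1$. By (12), $\zeta_{k+1}$ is then a convex combination of $\zeta_k$ and a vector of size $O(\nu)$.

On $\mathcal A_N$, the first two steps give

$$x_1=\frac{x_0^2-1}{2x_0}+O(\nu),\qquad x_2=\frac{x_0+x_1}{1-x_0x_1}+O(\nu),\qquad\zeta_1,\zeta_2=O(\nu).$$

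For $0.6\le|x_0|\le0.8$, these imply $|x_1|\le0.54$ and $|x_2|\le0.49$.

Suppose that no iterate is zero. We claim that

$$M_{k+6}\le M_k-cM_k^3\qquad\text{whenever }M_k\le0.54. \tag{18}$$

Write $M=M_k$. By (17), the maximum can rise by only $O(\nu M^3)$ during six steps. The claim is therefore immediate if it falls below $M/2$ during those steps. Assume that it does not.

Fix a small constant $c_0>0$. We find $i\in\{k,\dots,k+3\}$ such that $|x_i|$, $|x_{i+1}|$ and $|x_{i+2}|$ are all at least $c_0M^3$. If $i=k$ fails, then $|x_j|<c_0M^3$ for some $j\in\{k,k+1,k+2\}$. By (16), $x_{j+1}$ and $x_{j+2}$ then have the same sign, and both have magnitude

$$M_j+O\big((c_0+\nu)M^3\big)\ge0.45M.$$

The second case of (16) gives $|x_{j+3}|\ge M^3/8$. Hence $i=j+1$ works.

Apply (17) to $x_{i+2}$ and $x_{i+3}$. This gives $M_{i+3}\le M-0.09c_0M^3+O(\nu M^3)$, which proves (18) for large $N$.

By induction, the run stays in the region $M_k\le0.55$, with $\zeta_k=O(\nu)$ and $M_k\to0$. Hence $\alpha_k\to0$ and $\gamma_{k+1}-\gamma_k\to0$. Expanding $\bar G$ around $\bar z$ gives

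$$G(\gamma_k)=(\nu+\sigma_k^2)G_v+O(\nu^2).$$

Since $\epsilon$ is arbitrary, part (1) follows. ∎

#### B.5.3 A perturbed Euclidean algorithm

For a continued fraction $[0;\ell_1,\ell_2,\dots]$, define the denominators by $h_{-1}=0$, $h_0=1$ and $h_n=\ell_nh_{n-1}+h_{n-2}$. Let $\varphi=(1+\sqrt5)/2$. Then

$$h_n\ge\ell_1\cdots\ell_n,\qquad h_n\ge\varphi^{n-1}.$$

The numbers whose first $n$ quotients are $\ell_1,\dots,\ell_n$ form an interval $I(\ell_1,\dots,\ell_n)$ of length $1/\{h_n(h_n+h_{n-1})\}$.

We use two classical theorems. For a uniformly distributed number in $(0,1)$,

$$\frac{\log h_n}n\to\frac{\pi^2}{12\log2}\quad\text{almost surely},\qquad\frac{\ell_1+\dots+\ell_n}{n\log n}\to_p\frac1{\log2}. \tag{19}$$

The first is due to Lévy (1936) and the second to Khintchine (1935).

**Lemma 2.** *Let $\psi$ and $\chi$ be $C^1$ and satisfy (14) on $\{M\le1/2,\ \|\zeta\|\le2\}$. Let $(x_0,x_1,\zeta_0)(t)$, for $t\in(0,1)$, be a $K\delta$-Lipschitz family of initial states for (13). Suppose that $0<|x_1|<|x_0|\le\delta$, that $\|\zeta_0\|\le1$, and that*
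$$|x_0(t)x_1(t')-x_0(t')x_1(t)|\ge\delta^2|t-t'|/K. \tag{20}$$
*If $\delta\le\delta_0(K)$, there is a set $T\subset(0,1)$ of measure at least $1-C(K)\delta^{1/4}$ with the following properties. For $t\in T$, all $x_k$ are nonzero, $x_k\to0$, and $\zeta_k$ converges. Moreover, $-k^{-1}\log k\,\log|x_k|\to\pi^2/18$ in measure on $T$.*

*Proof.* Constants in this proof depend only on $K$.

**Step 1: moves.** First take $\psi=\chi=0$. For $A>B>0$, the ordered pair of magnitudes evolves as

$$(A,B)\mapsto(B,A-B)\qquad\text{or}\qquad(B,A)\mapsto(A,A-B)\mapsto(A-B,B).$$

Call either of these a *move*. A move replaces $A$ by $A-B$ and switches the position of $B$. Hence $\ell$ successive moves with the same $B$ take between $(3\ell-1)/2$ and $(3\ell+1)/2$ iterations.

Now restore $\psi$ and $\chi$. Suppose that the magnitudes are at most $2a$ and that the signs agree with those of the unperturbed move. The move then has the form

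$$(A,B,\zeta)\mapsto(A-B,B,\zeta)+(e_1,e_2,e_3). \tag{21}$$

By (14), $(e_1,e_2)$ has size $O(a^3)$ and Lipschitz constant $O(a^2)$. The term $e_3$ has size $O(a^2)$ and Lipschitz constant $O(a)$.

**Step 2: stages.** Stage $n$ begins with two magnitudes $a_n>b_n$, in either order. Initially $a_0=|x_0|$ and $b_0=|x_1|$. Put

$$\rho_n=b_n/a_n,\qquad\ell_{n+1}=\lfloor1/\rho_n\rfloor,\qquad\mu_n=\delta^{1/4}(n+1)^{-2}.$$

Call the stage *regular* if $\rho_n\ge\mu_n$ and $\operatorname{dist}(1/\rho_n,\mathbb Z)\ge\mu_n$. A regular stage consists of $\ell_{n+1}\le1/\mu_n$ moves.

We show by induction that, if all stages before $n$ are regular, then

$$\frac{a_0}{4h_n}\le a_n\le\frac{2a_0}{h_n}. \tag{22}$$

In the unperturbed version of a regular stage, every magnitude is at least $\mu_n^2a_n$. So is the gap between the two final magnitudes. By (21), the accumulated error during the stage is at most $C\mu_n^{-2}a_n^3$. The relative error is therefore $O(\varepsilon_n)$, where

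$$\varepsilon_n=a_n^2\mu_n^{-4}\le C\delta(n+1)^8\varphi^{-2n}.$$

For small $\delta$, all signs and the final ordering agree with the unperturbed ones. In particular,

$$a_{n+1}=b_n\big(1+O(\varepsilon_n)\big),\qquad b_{n+1}=(a_n-\ell_{n+1}b_n)\big(1+O(\varepsilon_n)\big).$$

Solving backward involves only the nonnegative matrices $\left(\begin{smallmatrix}\ell_i&1\\1&0\end{smallmatrix}\right)$, so the relative errors multiply. Since $\sum_n\varepsilon_n=O(\delta)$,

$$a_0=(1+O(\delta))(h_{n+1}a_{n+1}+h_nb_{n+1}).$$

This gives (22) for $n+1$.

The total movement of $\zeta$ is at most $C\sum_n\mu_n^{-1}a_n^2=O(\delta^{7/4})$. The state therefore remains in the domain of (14).

**Step 3: separation of orbits.** Suppose that $t$ and $t'$ have regular stages before $n$, with the same quotients $\ell_1,\dots,\ell_n$. Their orbits have the same signs and orderings, so they use the same maps (21).

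Let $\Delta_j$ be the largest of their differences in $a_j$, $b_j$ and $\zeta$ at the start of stage $j$. Put $\bar a_j=2\delta/h_j$. The $i$th power of the linear part of (21) has norm at most $1+i$ in this maximum norm. By the discrete Gronwall inequality, the difference during stage $j$ is at most

$$(1+\ell_{j+1})\exp\big(C\ell_{j+1}^2\bar a_j\big)\Delta_j.$$

We have $\sum_j\ell_{j+1}^2\bar a_j=O(\delta^{1/2})$ and $\prod_{i\le j}(1+\ell_i)\le2^jh_j$. Thus, throughout stage $j$, the difference is at most

$$C\mu_j^{-1}2^jh_j\,\delta\,|t-t'|. \tag{23}$$

Consider the determinant $D=AB'-A'B$ of the two pairs of magnitudes. Equivalently, $D$ is the determinant of $(A,B)$ and $(A'-A,B'-B)$. The linear part of a move preserves $D$. By (21), the remainder changes $D$ by at most $C\bar a_j^3$ times (23). Relabeling at the end of a stage changes only its sign.

The total change in $|D|$ is consequently at most

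$$C\delta^4|t-t'|\sum_j\mu_j^{-2}\,2^jh_j^{-2}\le C\delta^{7/2}|t-t'|,$$

because $\varphi^2>2$. For small $\delta$, (20) and (22) now give

$$|\rho_n(t)-\rho_n(t')|=\frac{|D|}{a_n(t)a_n(t')}\ge\frac{h_n^2}{8K}|t-t'|. \tag{24}$$

**Step 4: measure.** Fix $\ell_1,\dots,\ell_n$ and a Borel set $S\subset(0,1)$. Consider the values of $t$ that have regular stages before $n$, these quotients, and $\rho_n\in S$. By (24), their measure is at most

$$8K\,|S|\,h_n^{-2}\le16K\,|S|\,|I(\ell_1,\dots,\ell_n)|. \tag{25}$$

The set of irregular ratios at stage $n$ has measure at most $5\mu_n$. Summing (25) over the quotients shows that the first irregular stage is $n$ on a set of measure at most $80K\mu_n$.

Let $T$ be the set on which every stage is regular. Then $|T|\ge1-C\delta^{1/4}$, and Step 2 gives the convergence claims. Taking $S=(0,1)$ in (25) shows that the law of the quotients on $T$ is at most $16K$ times their law for a uniform number. Hence both limits in (19) hold in measure on $T$.

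**Step 5: rate.** By Step 1, stage $n$ begins at iteration

$$k_n=\tfrac32(\ell_1+\dots+\ell_n)+O(n).$$

Fix $s\in(0,1)$ and put $n_\pm=\lfloor(1\pm s)\frac{2\log2}3\,k/\log k\rfloor$. By (19), we have $k_{n_-}<k<k_{n_+}$ outside a subset of $T$ whose measure tends to zero.

During stage $n$, all magnitudes lie between $\mu_n^2a_n/2$ and $2a_n$. By (22),

$$\log h_{n_-}-O(1)\le-\log|x_k|\le\log h_{n_+}+O(\log k),$$

where these last constants may depend on $t$ and $\delta$. Apply the first limit in (19) and let $s\to0$. The limit is

$$\frac{2\log2}3\cdot\frac{\pi^2}{12\log2}=\frac{\pi^2}{18}.\qquad∎$$

#### B.5.4 Proof of part (2)

It remains to show that the initialization $\alpha_0=1$ reaches a family covered by Lemma 2.

First consider the limit $\nu=0$ of the rescaled iteration. There $\zeta_k=0$ for $k\ge1$. Write $x_k=\tan\vartheta_k$, with $\vartheta_0\in(0,\pi/2)$. The first step gives $\vartheta_1=2\vartheta_0-\pi/2$. While the signs alternate, (16) is the addition formula for the tangent, so

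$$\vartheta_{k+1}=\vartheta_k+\vartheta_{k-1}.$$

Let $\vartheta^*=\pi/(2\varphi^2)$. Then $2\vartheta^*-\pi/2=-\vartheta^*/\varphi$ and $\tan\vartheta^*\approx0.684$. For a large even integer $m$, set

$$\delta=\varphi^{-m},\qquad\vartheta_0=\vartheta^*+t\delta^2/100,\qquad t\in(0,1).$$

Let $F_k$ denote the Fibonacci numbers, so that $\varphi^k\le F_{k+2}\le\varphi^{k+1}$. For $k\le m+1$,

$$\vartheta_k=(-\varphi)^{-k}\vartheta^*+F_{k+2}\,t\delta^2/100.$$

The second term is less than one tenth of the first in magnitude, so the signs do alternate.

It follows that $\delta/3<|x_{m+1}|<\delta/2<|x_m|<0.7\delta$. As $t$ increases, $|x_m|$ increases and $|x_{m+1}|$ decreases, each at a rate between $\delta/100$ and $\delta/10$. These properties give the Lipschitz condition and (20), with a constant independent of $m$. They continue to do so after a sufficiently small $C^1$ perturbation.

Fix $\epsilon<\Pr(\xi<0)/2$. Enlarge $K$ if necessary, and fix $m$ so large that Lemma 2 gives $|T|\ge1/2$. Condition on values of the data and $W$ that satisfy $\bar v<0$ and the bounds in Section B.2. The bound on $U$ is not needed here, because $x_0\in[0.6,0.8]$.

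The starting value $\zeta_0$ is bounded and has a bounded derivative in $t$. By (12) and (15), the map $t\mapsto(x_m,x_{m+1},\zeta_m)$ differs from its limit by $O(\nu)$ in $C^1$. Lemma 2 therefore applies from iteration $m$ onward, for all large $N$.

The conditional density of $x_0=N^{-1/4}U/\sqrt\nu$ is bounded below on $[0.6,0.8]$, uniformly in $N$. Hence the event $\mathcal E_N$ that the conditioning bounds hold and $x_0$ corresponds to some $t\in T$ has probability bounded away from zero.

On $\mathcal E_N$, the iterates converge, and Section B.5.2 shows that the limit is infeasible. The rate follows from Lemma 2 by integrating over the data and $W$ and using dominated convergence. ∎

### B.6 Proof of Proposition 5

Variance SLC takes $u$ to minimize $P(\cdot;z_k)$ over $[0,R^2]^q$, and sets $\eta_{k+1}=E(u;z_k)$. By (5), convexity and local strong convexity,

$$\|u\|\le C\big(N^{-1/2}+\|z_k-z^*\|\big).$$

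Add the first-order inequalities for $u$ and for $\widehat v$. Strong convexity gives

$$\|u-\widehat v\|\le C\,\|\nabla_uP(\widehat v;z_k)-\nabla_uP(\widehat v;\widehat z)\|.$$

We also have

$$\|\eta_{k+1}-\widehat\eta\|\le C\|u-\widehat v\|+\|E(\widehat v;z_k)-E(\widehat v;\widehat z)\|.$$

By (5) and Lemma 1(a), both right sides are at most $C(N^{-1/2}+\|z_k-\widehat z\|)\|z_k-\widehat z\|$. ∎
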